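# The Storage Cost of Coherent Joint Transmissions in Fully Overlapping Small Cells

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cache allocations for Coordinated Multi-Point (CoMP) joint transmissions are usually made of whole-file replicas, so a higher rate costs content diversity. We ask how much storage a given rate needs when caches may hold arbitrary functions of the catalog. We consider $B$ single-antenna base stations that know the channel phases, cover the same users with a common profile of signal-to-noise ratios (SNRs), and serve one request at a time from their caches, in the limit of large files. We give an explicit function $\kappa$ such that serving files at effective SNRs $Q_1,\dots,Q_K$ requires total storage of at least $\sum_f\kappa(Q_f)$ file sizes, even with nonlinear coding across files. If storage can be divided freely among the base stations, the bound is attained up to an effective SNR that lies within $B-1$ (linear scale) of the full beamforming SNR. With equal SNRs and equal caches, it is also attained at $B-1$ higher effective SNRs, and it is always within a factor $9/8$ of the optimum. For one file, this gives the capacity of the symmetric Gaussian multiple access diamond channel with three or more relays on a range of link rates where the known bounds did not meet.**

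***Index Terms*—Edge caching, CoMP, joint transmission, coded storage, diamond channel, optimal transport.**

## I. Introduction

Base stations (BSs) with overlapping cells can use their caches in two competing ways. Storing different files avoids trips through the backhaul. Storing the same file allows a joint transmission, which shortens the download. Ricardo, Tuholukova, Neglia, and Spyropoulos [1] study this conflict in terms of average delay. In their *full-coverage* scenario, where every user reaches all BSs with the same SNR, they determine when *full-diversity* and *full-replication* are optimal.

Their analysis takes the price of a joint transmission as given: each participating BS holds one copy of the file. They also set aside a technique that stores different chunks at different BSs, on the grounds that it is incompatible with CoMP. This raises a question about the price itself. *How many copies' worth of storage does a joint transmission of a given speed require?*

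Part of the answer is classical. The rate in [1] depends on the sum of the SNRs, and a multiple access channel reaches that rate with disjoint fragments. The conflict begins at higher rates, where the signals must add up coherently. The BSs must then send correlated signals, and correlation requires redundant storage. We determine how much redundancy is needed when the cells overlap fully.

### A. Related Work

FemtoCaching [2] introduced both whole-file and coded allocations for overlapping cells. Replicas were used to enable joint transmissions in [3], and then in [1], [4]. Fragments sent in parallel and decoded successively are analyzed in [5], and [6] combines this mode with joint transmission. These works optimize within given families of schemes. Information-theoretic delay bounds appear in [7], but in a high-SNR normalization that does not register beamforming gains.

With one file, our model is the Gaussian *multiple access diamond channel*, with caches playing the role of the links that feed the relays. Correlated (Marton) codebooks for such channels go back to [8]. The authors of [9], [10] used Ozarow's auxiliary-noise argument [11] to find the capacity for two relays in certain ranges. The two-relay, single-file case of our Theorem III.5 is essentially in [9].

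The closest work is by Saeedi Bidokhti, Kramer, and Shamai [12], who treat $B$ relays of equal SNR $g$. Write the rate as $\frac12\ln(1+Q)$. They obtain the capacity for $Q\le Bg$, for $B^2g/2\le Q\le Q^{(1)}$, and for $Q=B^2g$, where $Q^{(1)}$ is the threshold of Lemma III.1. Their converse takes the worst case over a correlation coefficient, which leaves beamforming gains between $1$ and $B/2$ unresolved when $B\ge3$. Bounds for cooperating relays are given in [13].

Our converse keeps Ozarow's argument but replaces that worst case with a transport inequality. Coordinatewise transport to a Gaussian vector is used in [14], [15], and transport under an information constraint in [16]. One step of our proof is a one-dimensional form of Caffarelli's contraction theorem [17]. A related extremal problem arises for multiple access channels with feedback, and was solved for equal powers by other means in [18]. Our random code uses a likelihood encoder [19].

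### B. Paper Contribution and Organization

For the model of Section II, our results are the following:

- We prove a storage lower bound for arbitrary SNRs and any number of files. It covers nonlinear coding across files.
- We show that it is exact up to the effective SNR $Q^{(1)}$, provided that storage may be divided freely among the BSs. In this range, coding across files brings no benefit.
- For equal SNRs and equal caches, we combine correlated codebooks with replicated pieces. The scheme meets the bound at $B-1$ further points and stays within a factor $9/8$ of it everywhere.
- For the symmetric diamond channel, we obtain the capacity on the whole range $Q\le Q^{(1)}$ and at those further points.

Section II describes the model and Section III treats arbitrary SNRs. Section IV specializes to the full-coverage scenario, for which Section V gives numerical values. Section VI lists what remains open.

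## II. System Model and Operation

There are $B\ge2$ single-antenna BSs and a catalog $[F]=\{1,\dots,F\}$ of independent files, each uniform on $M$ bits. Every user equipment (UE) receives BS $b$ with SNR $G_b>0$ over a bandwidth $W$. As in [1], requests do not interfere with each other. Unlike [1], we let the BSs know and compensate the channel phases. A transmission of duration $T$ thus uses $n=\lfloor 2WT\rfloor$ real dimensions, and the UE receives

$$Y=\sum_{b\in[B]}X_b+N,\qquad N\sim\mathcal N(0,I_n),\qquad \mathbb E\|X_b\|^2\le nG_b. \tag{1}$$

We describe a delay by its *effective SNR* $Q$, through

$$t(Q)=\frac{M}{W\log_2(1+Q)}.$$

Two values serve as landmarks:

$$Q_0=\sum_bG_b,\qquad \bar Q=\Big(\sum_b\sqrt{G_b}\Big)^2 .$$

Full-replication achieves $Q_0$ in the model of [1]. With aligned phases it achieves $\bar Q$, which no scheme can exceed.

A *coded allocation* for $K$ of the files operates as follows:

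- BS $b$ stores a bit string $Z_b$, which is an arbitrary function of the catalog. We write $Z=(Z_1,\dots,Z_B)$.
- When file $f\in[K]$ is requested, BS $b$ transmits a function of $f$ and $Z_b$. The UE decodes the file from $Y$ alone.

Codebooks do not depend on the file contents and are not charged to the caches.

**Definition 1.** *The vector $(Q_1,\dots,Q_K)\in(0,\bar Q]^K$ is achievable with capacities $(C_1,\dots,C_B)$ if, for every $\epsilon>0$ and all large $M$, some coded allocation stores at most $(C_b+\epsilon)M$ bits at each BS $b$ and delivers each file $f$ within time $(1+\epsilon)t(Q_f)$, with error probability at most $\epsilon$.*

**Problem 1** (Storage Minimization Problem). *Find $C^\star(Q_1,\dots,Q_K)$, the infimum of $\sum_bC_b$ over all capacities with which $(Q_1,\dots,Q_K)$ is achievable.*

Entropies and mutual informations are measured in nats.

## III. Minimizing Storage for Arbitrary SNRs

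We first define the storage cost. For $0\le z<\bar Q$ and $0<Q\le\bar Q$, let

$$\Lambda(z)=\min\Big\{-\sum_b\ln(1-\rho_b^2):\ \rho\in[0,1)^B,\ \sum_b\rho_b\sqrt{G_b}\ge\sqrt z\Big\},$$

$$\Psi(Q)=\max_{0\le z\le Q^2/(1+Q)}\Big\{\Lambda(z)+\ln\Big(1-\frac zQ\Big)\Big\},\qquad \kappa(Q)=1+\frac{\Psi(Q)}{\ln(1+Q)}. \tag{2}$$

One scalar parameter solves both optimizations. For $\nu\ge0$, define $\rho_b\in[0,1)$, $y$, $s$, and $q$ by

$$\frac{\rho_b}{1-\rho_b^2}=\nu\sqrt{G_b},\qquad y=\sum_b\rho_b\sqrt{G_b},\qquad s=\sum_bG_b(1-\rho_b^2),\qquad q=y^2+s. \tag{3}$$

These definitions imply $y=\nu s$.

**Lemma III.1.** *(i) As $\nu$ grows from $0$ to $\infty$, $q$ increases from $Q_0$ to $\bar Q$. Exactly one $\nu$ satisfies $s=q/(1+q)$. The corresponding value $Q^{(1)}$ of $q$ obeys*

$$Q^{(1)}>\max\{Q_0,\ \bar Q-(B-1)\}.$$

*(ii) With $\nu$ chosen in the second line so that $q=Q$,*

$$\Psi(Q)=\begin{cases}0,&Q\le Q_0,\\ \ln(s/Q)-\sum_b\ln(1-\rho_b^2),&Q_0\le Q\le Q^{(1)},\\ \Lambda\big(Q^2/(1+Q)\big)-\ln(1+Q),&Q\ge Q^{(1)}.\end{cases}$$

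*(iii) The function $\psi(r)=\Psi(e^r-1)$, with $\psi(0)=0$, is continuous, convex, and non-decreasing on $[0,\ln(1+\bar Q)]$.*

Appendix I-A contains the proof.

### A. Lower Bound

The next lemma says that the received signal can carry much information only if it also reveals much about the individual caches.

**Lemma III.2.** *In (1), let $Z$ take finitely many values and let $X_b$ be a function of $Z_b$. Let $A$ be a random vector such that $N$ is independent of $(Z,A)$. Set $i=\frac2nI(Z;Y|A)$ and $i_b=\frac2nI(Z_b;Y|A)$. Then*

$$2\sinh(i/2)\le\sum_b\sqrt{G_b\,(1-e^{-i_b})}. \tag{4}$$

We prove it in Appendix I-B. In Appendix I-C we apply it to all requests in turn, from the fastest to the slowest, and obtain:

**Theorem III.3.** *For all SNRs and all $(Q_1,\dots,Q_K)\in(0,\bar Q]^K$,*

$$C^\star(Q_1,\dots,Q_K)\ge\sum_{f\in[K]}\kappa(Q_f).$$

**Remark 1.** The proof involves a single UE. In an arbitrary topology, the bound therefore applies to the total capacity of each UE's neighboring BSs, with $\kappa$ computed from that UE's SNRs.

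### B. A Matching Allocation

Our allocation describes a file by $J$ correlated *pieces*. Piece $j$ has a share $\theta_j>0$, with $\sum_j\theta_j=1$. BS $b$ transmits piece $j$ with weight $w_{bj}\ge0$, where $\sum_bw_{bj}=1$. It must therefore hold the pieces in $S_b=\{j:w_{bj}>0\}$. We write $\theta_S=\sum_{j\in S}\theta_j$. A parameter $a$ controls the correlation between pieces, and $a=0$ corresponds to plain fragments.

**Lemma III.4.** *Let $Q>0$ and $0\le a\le Q$. Suppose that, for every $b$,*

$$\frac{Q}{1+a}\Big[a\Big(\sum_jw_{bj}\theta_j\Big)^2+\sum_jw_{bj}^2\theta_j\Big]\le G_b. \tag{5}$$

*Then $Q$ is achievable for one file with capacities*

$$C_b=\frac{\ln(1+a\theta_{S_b})+\theta_{S_b}\ln\frac{1+Q}{1+a}}{\ln(1+Q)}. \tag{6}$$

The code is constructed in Appendix I-D. Together, the two bounds solve Problem 1 up to $Q^{(1)}$.

**Theorem III.5.** *For arbitrary SNRs, if $Q_f\le Q^{(1)}$ for every $f$, then*

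$$C^\star(Q_1,\dots,Q_K)=\sum_{f\in[K]}\kappa(Q_f).$$

*The minimum is attained by coding each file separately.*

*Proof.* By Theorem III.3, it suffices to store one file at cost $\kappa(Q)$. Give piece $b$ to BS $b$ alone, with weight $1$.

If $Q\le Q_0$, take $a=0$ and $\theta_b=G_b/Q_0$. Then (5) holds and $\sum_bC_b=1$.

Otherwise, choose $\nu$ with $q=Q$, and set $\theta_b=G_b(1-\rho_b^2)/s$ and $a=y^2/s$. From (3),

$$1+a=Q/s,\qquad y\theta_b=\rho_b\sqrt{G_b},\qquad 1+a\theta_b=1/(1-\rho_b^2).$$

The condition $a\le Q$ becomes $s\ge Q/(1+Q)$, which holds because $Q\le Q^{(1)}$. The left side of (5) equals $y^2\theta_b^2+s\theta_b=G_b$. Summing (6) and using Lemma III.1(ii) gives $\sum_bC_b=\kappa(Q)$. ∎

*Intuition:* Each BS stores an index into its own codebook. Files are mapped only to tuples of codewords that point in similar directions, so their sum is long. The unused tuples are the wasted storage, $\Psi(Q)/2$ nats per dimension against a payload of $\ln(1+Q)/2$. At $Q^{(1)}$, the pieces become conditionally independent given the received signal. To go faster, our allocation starts to replicate pieces.

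## IV. Case Study: Full-Coverage Scenario

We now take $G_b=g$ for all $b$, so that $Q_0=Bg$ and $\bar Q=B^2g$. We call $\gamma=Q/(Bg)$ the *beamforming gain*. For real $\lambda\in[1,B]$, let $Q^{(\lambda)}$ be the positive solution of

$$\frac{Q}{1+Q}\Big(Q+\frac B\lambda\Big)=B^2g. \tag{7}$$

It increases with $\lambda$, from the threshold $Q^{(1)}$ of Lemma III.1 to $Q^{(B)}=B^2g$.

**Theorem IV.1.** *In the full-coverage scenario,*

$$\kappa(Q)=\begin{cases}1,&Q\le Bg,\\[4pt] 1+\dfrac{(B-1)\ln\frac{B-1}{B-\gamma}-\ln\gamma}{\ln(1+Q)},&Bg\le Q\le Q^{(1)},\\[10pt] \dfrac{B\ln(1+\lambda Q/B)}{\ln(1+Q)},&Q=Q^{(\lambda)},\ 1\le\lambda\le B.\end{cases} \tag{8}$$

*Every $(Q_1,\dots,Q_K)\in(0,B^2g]^K$ is achievable with equal caches of total size at most $\sum_f\alpha(Q_f)\kappa(Q_f)$. Here $\alpha(Q)=1$ on*

$$\mathcal Q=(0,Q^{(1)}]\cup\{Q^{(2)},\dots,Q^{(B)}\},$$

*and $\alpha(Q)=1+\frac1{4k(k+1)}$ when $Q^{(k)}<Q<Q^{(k+1)}$ for an integer $k$. Consequently,*

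$$\sum_f\kappa(Q_f)\le C^\star(Q_1,\dots,Q_K)\le\frac98\sum_f\kappa(Q_f),$$

*with equality on the left if every $Q_f$ lies in $\mathcal Q$.*

The proof is in Appendix II-A. At $Q^{(k)}$, the optimal allocation places each correlated piece at exactly $k$ BSs.

**Remark 2.** The first line of (8) is the classical multiple access sum capacity [20], which needs no phase alignment. Fragments thus give the hit ratio of full-diversity together with the transmission delay that [1] assigns to full-replication. The other two lines give the cost of going faster.

Replicating plain fragments $k$ times gives gain $k$ at any SNR. Whether this is efficient depends on $g$.

**Corollary 1.** *Fix integers $1<k<B$. For one file, $C^\star(kBg)\to k$ as $g\to0$, and $C^\star(kBg)\to1$ as $g\to\infty$.*

Next, consider the symmetric diamond channel of [12]. A source feeds $B$ relays through links of $c$ nats per real channel use, and the relays transmit over (1) with $G_b=g$.

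**Corollary 2.** *If $2Bc=\kappa(Q)\ln(1+Q)$ for some $Q\in\mathcal Q$, the capacity of this channel is $\frac12\ln(1+Q)$. In particular, the capacity is determined for every $c\le\frac12\ln(1+Q^{(1)}/B)$.*

The last threshold is the quantity called $C_U$ in [12]. Their Theorem 5 covers $c\le C_C$ and $C_L\le c\le C_U$. Corollary 2 removes the lower restriction $c\ge C_L$.

Finally, we return to the average delay. Files have popularities $p_1\ge\dots\ge p_F$. Suppose that each file is either served entirely from the caches or fetched at a fixed miss delay $d^{(0)}$, with $d^{(0)}/M$ held constant. Let $D^\star(C)$ be the infimum of the average delay over coded allocations with capacity $C$ per BS. Define

$$D(C)=\inf\Big\{\sum_{f\le K}p_f\,t(Q_f)+d^{(0)}\sum_{f>K}p_f:\ 0\le K\le F,\ \sum_{f\le K}\kappa(Q_f)\le BC\Big\}.$$

**Corollary 3.** *For each $K$, this is a convex program in the delays $t(Q_f)$. Moreover,*

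$$D^\star(9C/8)\le D(C)\le D^\star(C)\le\frac{\ln(1+B^2g)}{\ln(1+Q^{(1)})}\,D(C).$$

Appendix II-B proves the three corollaries.

## V. Performance Evaluation

We evaluate (8) in the full-coverage scenario with parameter values from [1]: $B=10$, $g=10$ dB, $M=1$ Mbit, and $W=5$ MHz. Equation (7) gives $Q^{(1)}\approx991$, against $\bar Q=1000$. Table I compares the minimum storage with two simpler schemes, both with aligned phases. Whole-file replication needs $k$ copies with $k^2g\ge Q$, and fragment replication needs $\gamma$ copies. Every row lies in $\mathcal Q$, so the last column is the exact minimum, up to rounding.

**TABLE I. Storage per file, in file sizes**

| Gain $\gamma$ | Delay (ms) | Whole files | Fragments | Minimum |
|---|---|---|---|---|
| 1 | 30.0 | 4 | 1 | 1 |
| 2 | 26.1 | 5 | 2 | 1.07 |
| 4 | 23.1 | 7 | 4 | 1.38 |
| 6 | 21.7 | 8 | 6 | 1.86 |
| 8 | 20.7 | 9 | 8 | 2.71 |
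| 10 | 20.1 | 10 | 10 | 10 |

**Observation 1.** In this setting, a beamforming gain of 3 dB costs about 7% extra storage. Most of the storage used by full-replication buys the last millisecond.

**Observation 2.** In this setting, Corollary 3 determines the optimal average delay within 0.14%, for all popularities and cache sizes.

## VI. Discussion and Conclusions

For fully overlapping cells, we found the least total storage that supports any vector of effective SNRs up to $Q^{(1)}$. With equal SNRs, we found it within a factor $9/8$ on the entire range. Replication is an asymptotically optimal way to obtain integer beamforming gains at low SNR. At high SNR, correlated codebooks obtain any fixed gain below $B$ with vanishing overhead.

Several cases remain open. We do not know the exact cost strictly between $Q^{(k)}$ and $Q^{(k+1)}$, or for unequal SNRs above $Q^{(1)}$. For arbitrary prescribed cache sizes and for partially overlapping cells, we claim only the lower bound. Our model also leaves out the option, present in [1], of supplementing a cache hit through the backhaul. Finally, our codes are random, and efficient constructions would be needed to use them in practice.

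## Appendix I: Additional Content for Section III

### A. Proof of Lemma III.1

**(i)** Each $\rho_b$ increases from $0$ to $1$ with $\nu$. Hence $s$ decreases from $Q_0$ to $0$, while

$$q=Q_0+2\sum_{b<b'}\rho_b\rho_{b'}\sqrt{G_bG_{b'}}$$

increases from $Q_0$ to $\bar Q$. So $s-q/(1+q)$ has a unique zero, and it occurs at some $\nu>0$.

For $\nu>0$ and $b\ne b'$, we have

$$2\sqrt{G_bG_{b'}}\,(1-\rho_b\rho_{b'})\le G_b(1-\rho_b^2)+G_{b'}(1-\rho_{b'}^2).$$

Indeed, substituting $\sqrt{G_b}=\rho_b/(\nu(1-\rho_b^2))$ and clearing denominators reduces this to $2\rho_b\rho_{b'}\le\rho_b^2+\rho_{b'}^2$. Summing over pairs gives $\bar Q-q\le(B-1)s$. At $q=Q^{(1)}$ we have $s<1$, which proves the claim.

**(ii)** The program defining $\Lambda(y^2)$ is convex, and (3) is its optimality condition with multiplier $2\nu$. Differentiating along $\nu$ gives $d\Lambda=2\nu\,dy$, so $\Lambda'(y^2)=1/s$. In particular, $\Lambda$ is increasing and convex.

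At $z=y^2$, the objective in (2) has derivative $1/s-1/(Q-y^2)$, whose sign is that of $Q-q$. If $Q\le Q_0$, the maximum is therefore at $z=0$. Otherwise, the objective increases until $q=Q$ and then decreases. That point is feasible exactly when $s\ge Q/(1+Q)$, that is, when $Q\le Q^{(1)}$. For larger $Q$, the maximum is at the right endpoint.

**(iii)** The substitution $z=(e^r-1)(1-e^{-i})$ gives

$$\psi(r)=\max_{0\le i\le r}\big\{\Lambda\big((e^r-1)(1-e^{-i})\big)-i\big\}. \tag{9}$$

This function is continuous and non-negative. For $\delta\ge0$, set $\psi_\delta(r)=0$ if $r\le\delta$, and otherwise

$$\psi_\delta(r)=\max\big\{0,\ \Lambda(e^r-1-e^\delta+e^{\delta-r})-(r-\delta)\big\}.$$

On $r\ge\delta$, this function is convex, non-negative, and zero at $\delta$. Hence it is convex and non-decreasing on the whole interval. Taking $i=r-\delta$ in (9) shows that $\psi=\sup_\delta\psi_\delta$, so $\psi$ has the same properties. ∎

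### B. Proof of Lemma III.2

Let $X=\sum_bX_b$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In this proof, the subscript $m\in[n]$ denotes a coordinate. We map $Y$ to a Gaussian vector $\Gamma$ and bound $\mathbb E\langle X,\Gamma\rangle$ from both sides.

*The map.* Given $\mathcal P_m=(A,Y_1,\dots,Y_{m-1})$, the law of $Y_m$ is a finite mixture of unit-variance Gaussians. Let $\mathsf F$ be its distribution function, and set $T=\Phi^{-1}\circ\mathsf F$ and $\Gamma_m=T(Y_m)$. Given $\mathcal P_m$, the variable $\Gamma_m$ is standard normal. Thus $\Gamma\sim\mathcal N(0,I_n)$ is independent of $A$, and it is a function of $(A,Y)$.

The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. By Jensen's inequality,

$$\mathsf F'(u)=\mathbb E\big[\mathcal I(\Phi(u-X_m))\,\big|\,\mathcal P_m\big]\le\mathcal I(\mathsf F(u))=\varphi(T(u)).$$

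Hence $0<T'=\mathsf F'/\varphi(T)\le1$, and $\beta_m=-\ln T'(Y_m)$ is non-negative. Moreover,

$$\sum_m\mathbb E\beta_m=\sum_m\Big[h(Y_m|\mathcal P_m)-\tfrac12\ln(2\pi e)\Big]=I(Z;Y|A)=\frac{ni}2 .$$

*Lower bound.* We have $|T(u)-u|\le\max|X_m|$, so Gaussian integration by parts applies to both $T$ and $T^{-1}$. Since $N_m$ is independent of $(Z,\mathcal P_m)$,

$$\mathbb E[N_m\Gamma_m]=\mathbb E\,T'(Y_m)=\mathbb Ee^{-\beta_m}.$$

Since $Y_m=T^{-1}(\Gamma_m)$,

$$\mathbb E[Y_m\Gamma_m]=\mathbb E\,(T^{-1})'(\Gamma_m)=\mathbb Ee^{\beta_m}.$$

Subtracting, and using the convexity of $\sinh$ on $[0,\infty)$, gives

$$\mathbb E\langle X,\Gamma\rangle=2\sum_m\mathbb E\sinh\beta_m\ge2n\sinh(i/2). \tag{10}$$

*Upper bound.* Let $c_b=\mathbb E\langle X_b,\Gamma\rangle/n$. The power constraint gives

$$\mathbb E\|\Gamma-(c_b/G_b)X_b\|^2\le n(1-c_b^2/G_b).$$

Gaussian vectors maximize entropy for a given second moment, so

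$$-\frac n2\ln\Big(1-\frac{c_b^2}{G_b}\Big)\le I(X_b;\Gamma)\le I(Z_b,A;\Gamma)=I(Z_b;\Gamma|A)\le\frac{n\,i_b}2 .$$

Thus $c_b\le\sqrt{G_b(1-e^{-i_b})}$. Summing over $b$ and comparing with (10) yields (4). ∎

### C. Proof of Theorem III.3

We use the conditional entropy power inequality [20, Ch. 2]. If random vectors $V,V'\in\mathbb R^n$ are conditionally independent given $A$ and have conditional densities, then

$$e^{2h(V+V'|A)/n}\ge e^{2h(V|A)/n}+e^{2h(V'|A)/n}.$$

**Lemma I.1.** *In the setting of Lemma III.2, let $r=\frac2nI(Z;Y|A)$, and let $N'$ be a fresh standard Gaussian vector. For some $\tau\in[0,1]$, the vector $U=\sqrt\tau\,Y+\sqrt{1-\tau}\,N'$ satisfies*

$$\sum_bI(Z_b;U|A)-I(Z;U|A)\ge\frac n2\psi(r).$$

*Proof.* Minkowski's inequality gives $\mathbb E\|\sum_bX_b\|^2\le n\bar Q$, so $r\le\ln(1+\bar Q)$. Let $i$ attain the maximum in (9). If $i=0$, take $\tau=0$.

Otherwise, note that $\frac2nI(Z;U|A)$ is continuous in $\tau$, because $Z$ takes finitely many values. It goes from $0$ to $r$, so we can choose $\tau>0$ at which it equals $i$. The entropy power inequality gives $e^i\ge\tau e^r+1-\tau$, that is,

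$$\tau\le\frac{e^i-1}{e^r-1}.$$

Now $U$ is an output of (1) with SNRs $\tau G_b$. Set $i_b=\frac2nI(Z_b;U|A)$ and $\rho_b=\sqrt{1-e^{-i_b}}$. By Lemma III.2,

$$\Big(\sum_b\rho_b\sqrt{G_b}\Big)^2\ge\frac{(e^i-1)(1-e^{-i})}{\tau}\ge(e^r-1)(1-e^{-i}).$$

By the definition of $\Lambda$, we get $\sum_bi_b\ge\Lambda((e^r-1)(1-e^{-i}))=\psi(r)+i$. ∎

Take an allocation as in Definition 1, with $\epsilon<1$, and order the files so that $Q_1\ge\dots\ge Q_K$. After padding with zeros, file $f$ uses $n_f=\lfloor2W(1+\epsilon)t(Q_f)\rfloor$ dimensions. Imagine that all $K$ files are requested, with independent noises, and call the outputs $Y_1,\dots,Y_K$.

For $f=1,\dots,K$ in turn, apply Lemma I.1 to $Y_f$ with $A=U_{<f}=(U_1,\dots,U_{f-1})$, and call the resulting vector $U_f$. Let $I_f=I(Z;Y_f|U_{<f})$ and $\mathbf U=(U_1,\dots,U_K)$. Since $\sum_bH(Z_b|\mathbf U)\ge H(Z|\mathbf U)$, the chain rule gives

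$$\sum_bH(Z_b)-H(Z)\ge\sum_bI(Z_b;\mathbf U)-I(Z;\mathbf U)\ge\sum_f\frac{n_f}2\,\psi\Big(\frac{2I_f}{n_f}\Big). \tag{11}$$

With coding across files, an individual $I_f$ may be small, but the partial sums are not. The vector $U_{<f}$ is obtained from $Y_{<f}$ by scaling and adding independent noise, so

$$I_f\ge h(Y_f|Y_{<f})-\frac{n_f}2\ln(2\pi e)=I(Z;Y_f|Y_{<f}).$$

Let $M'=((1-\epsilon)M-1)\ln2$. Fano's inequality and the independence of the files give

$$\sum_{f\le k}I_f\ge I(Z;Y_1,\dots,Y_k)\ge kM',\qquad k\in[K]. \tag{12}$$

In particular, $H(Z)\ge KM'$.

Let $r_f=2M'/n_f$, which lies in $(0,\ln(1+\bar Q))$ for large $M$. Let $\sigma_f$ be the right derivative of $\psi$ at $r_f$. By Lemma III.1(iii), we have $\sigma_1\ge\dots\ge\sigma_K\ge0$ and

$$\frac{n_f}2\,\psi\Big(\frac{2I_f}{n_f}\Big)\ge M'\,\frac{\psi(r_f)}{r_f}+\sigma_f(I_f-M').$$

Setting $\sigma_{K+1}=0$ and summing by parts, (12) gives

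$$\sum_f\sigma_f(I_f-M')=\sum_k(\sigma_k-\sigma_{k+1})\sum_{f\le k}(I_f-M')\ge0 .$$

Substituting in (11), we obtain

$$M\ln2\sum_b(C_b+\epsilon)\ge\sum_bH(Z_b)\ge M'\sum_f\Big(1+\frac{\psi(r_f)}{r_f}\Big).$$

Let $M\to\infty$ and then $\epsilon\to0$. Then $r_f\to\ln(1+Q_f)$, and the continuity of $\psi$ completes the proof. ∎

### D. Proof of Lemma III.4

*Single-letter quantities.* Let $\xi_0,\dots,\xi_J,N$ be independent standard normal variables. Set

$$V_j=\sqrt{\tfrac Q{1+a}}\,\big(\theta_j\sqrt a\,\xi_0+\sqrt{\theta_j}\,\xi_j\big),\qquad X_b=\sum_jw_{bj}V_j,\qquad Y=\sum_jV_j+N.$$

The variance of $X_b$ is the left side of (5). Also $\sum_bX_b=\sum_jV_j$ has variance $Q$, so $R=I(V;Y)=\frac12\ln(1+Q)$.

For $S\subseteq[J]$, the covariance of $V_S$ is diagonal plus rank one. Its determinant gives

$$\Delta_S:=\sum_{j\in S}h(V_j)-h(V_S)=\tfrac12\sum_{j\in S}\ln(1+a\theta_j)-\tfrac12\ln(1+a\theta_S).$$

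Since $\mathrm{Var}(\xi_0|V_S)=1/(1+a\theta_S)$, we have $\mathrm{Var}(Y|V_S)=1+Q(1-\theta_S)/(1+a\theta_S)$. Therefore

$$I(V_S;Y)=\tfrac12\ln(1+a\theta_S)-\tfrac12\ln\Big(1-\theta_S\frac{Q-a}{1+Q}\Big).$$

Define $R_j=\frac12\ln(1+a\theta_j)+\frac{\theta_j}2\ln\frac{1+Q}{1+a}$ and $R_S=\sum_{j\in S}R_j$. For $\theta\in[0,1]$ and $x\in[0,1)$, convexity gives $-\ln(1-\theta x)\le-\theta\ln(1-x)$. Hence

$$c_S:=R_S-\Delta_S=\tfrac12\ln(1+a\theta_S)+\tfrac{\theta_S}2\ln\tfrac{1+Q}{1+a}\ \ge\ I(V_S;Y)\ \ge\ 0. \tag{13}$$

Formula (6) reads $C_b=c_{S_b}/R$.

*Codebooks.* Fix $0<\eta<R/5$ and set $n=\lceil M\ln2/(R-5\eta)\rceil$. Codebook $j$ has $m_j=\lceil e^{nR_j}\rceil$ words. Under the *reference law*, all words are independent, and those in codebook $j$ consist of $n$ independent copies of $V_j$. A tuple of indices $\ell$ selects one word from each codebook. We denote these words by $v(\ell)$.

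Let $L_S(v_S)$ be the ratio of the $n$-fold joint density of $V_S$ to the product of its marginal densities, with $L_\emptyset=1$ and $L=L_{[J]}$. Let $\bar L$ be the average of $L(v(\ell))$ over all $m=\prod_jm_j$ tuples.

Draw the codebooks from the law with density $\bar L$ relative to the reference law. Then $\Pr(\bar L<e^{-n\eta})\le e^{-n\eta}$. Given the codebooks, assign to each of the $2^M$ file values $\omega$ an independent tuple $\ell_\omega$, equal to $\ell$ with probability $L(v(\ell))/(m\bar L)$.

The factor $\bar L$ cancels in the joint law of the codebooks and $\ell_\omega$. For the actual file value $\omega$, the tuple $\ell_\omega$ is therefore uniform. Given this tuple, $v=v(\ell_\omega)$ consists of $n$ independent copies of $V$, and all other words are independent with their reference laws.

Let $x_b=\sum_jw_{bj}v_j$, and let $u$ be the channel output when these signals are sent. Write $\imath_S(v_S;u)=\ln\big(p(u|v_S)/p(u)\big)$ for the $n$-fold densities of $(V,Y)$, and let $\imath=\imath_{[J]}$. Call $(v,u)$ *typical* if, for all $S$ and $b$,

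$$|\ln L_S(v_S)-n\Delta_S|\le n\eta,\qquad|\imath_S(v_S;u)-nI(V_S;Y)|\le n\eta,\qquad\|x_b\|^2\le n(1+\eta)G_b .$$

By the law of large numbers, this holds with probability tending to $1$. Below, we condition on $\ell_\omega$ and on a typical $(v,u)$.

*Storage.* The list of BS $b$ consists of the sub-tuples indexed by $S_b$ whose words satisfy $L_{S_b}\ge e^{n(\Delta_{S_b}-\eta)}$. It contains the sub-tuple of $\ell_\omega$.

Consider the sub-tuples that agree with $\ell_\omega$ exactly on a set $S\subseteq S_b$. There are at most $2^Je^{n(R_{S_b}-R_S)}$ of them. By (13), each satisfies

$$\mathbb E\,L_{S_b}=L_S(v_S)\le e^{n(\Delta_S+\eta)}\le e^{n(R_S+\eta)}.$$

Summing over $S$ and applying Markov's inequality, the expected length of the list is at most $4^Je^{n(c_{S_b}+2\eta)}$. With probability tending to $1$, its length is at most $e^{n(c_{S_b}+3\eta)}$.

BS $b$ stores the position of the sub-tuple of $\ell_\omega$ in the list, from which it computes and sends $x_b$. If the sub-tuple is absent, the list is too long, or $\|x_b\|^2>n(1+\eta)G_b$, it stores a special symbol and stays silent. This event has vanishing probability. Appending $\lceil\eta n\rceil$ silent dimensions restores the power constraint in (1).

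*Decoding.* The UE looks for a unique $\omega'$ such that $\imath(v(\ell_{\omega'});u)\ge n(R-\eta)$. The true value passes this test. Let $\chi(\ell)$ be the indicator that tuple $\ell$ passes. Given codebooks with $\bar L\ge e^{-n\eta}$, a fixed wrong value passes with probability at most

$$\frac{e^{n\eta}}m\sum_\ell L(v(\ell))\,\chi(\ell). \tag{14}$$

Suppose that $\ell$ agrees with $\ell_\omega$ exactly on $S$. The weight $L$ changes the law of its other words to their conditional law given $v_S$. Under that law, $e^{\imath}$ has mean $e^{\imath_S(v_S;u)}$. Markov's inequality, typicality, and (13) give

$$\mathbb E[L(v(\ell))\chi(\ell)]\le L_S(v_S)\,e^{\imath_S(v_S;u)-n(R-\eta)}\le e^{n(R_S-R+3\eta)}.$$

Such tuples form a fraction at most $e^{-nR_S}$ of all tuples. The mean of (14) is thus at most $2^Je^{-n(R-4\eta)}$. Since $2^M\le e^{n(R-5\eta)}$, the union bound shows that the error probability vanishes.

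Some realization of the code therefore has vanishing error probability. As $M\to\infty$ and then $\eta\to0$, the ratio of its delay to $t(Q)$ tends to $1$. Its storage at BS $b$ tends to $c_{S_b}/R$ file sizes. ∎

## Appendix II: Additional Content for Section IV

### A. Proof of Theorem IV.1

With equal SNRs, all $\rho_b$ in (3) equal a common value $\rho$. Thus

$$\Lambda(z)=-B\ln\Big(1-\frac z{B^2g}\Big),\qquad s=Bg-\frac{y^2}B .$$

The conditions $s=Q/(1+Q)$ and $y^2+s=Q$ give (7) with $\lambda=1$, so the two definitions of $Q^{(1)}$ agree.

For $Bg\le Q\le Q^{(1)}$, the equation $q=Q$ gives $\rho^2=(\gamma-1)/(B-1)$ and $s/Q=(1-\rho^2)/\gamma$. For $Q=Q^{(\lambda)}$ and $z=Q^2/(1+Q)$, equation (7) gives $1-z/(B^2g)=1/(1+\lambda Q/B)$. Formula (8) now follows from Lemma III.1(ii).

For $Q\le Q^{(1)}$, the allocation of Theorem III.5 uses equal caches. It remains to treat $Q=Q^{(\lambda)}$ with $k\le\lambda\le k+1\le B$ and $k$ an integer. Choose $x\in[0,1]$ such that

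$$\frac{1-x}k+\frac x{k+1}=\frac1\lambda .$$

Arrange the BSs on a cycle and create two families of pieces, omitting pieces of zero share:

- For each of the $B$ arcs of $k$ consecutive BSs, create a piece of share $(1-x)/B$. The BSs of the arc hold it with weight $1/k$.
- For each of the $B$ arcs of $k+1$ consecutive BSs, create a piece of share $x/B$. The BSs of the arc hold it with weight $1/(k+1)$.

Arcs are indexed by their starting point. Every BS then has

$$\sum_jw_{bj}\theta_j=\frac1B,\qquad\sum_jw_{bj}^2\theta_j=\frac1{\lambda B},\qquad\theta_{S_b}=\frac\mu B,$$

where $\mu=k+x=2k+1-k(k+1)/\lambda$. Take $a=Q$. By (7), condition (5) holds with equality. Lemma III.4 gives equal caches of total size

$$\frac{B\ln(1+\mu Q/B)}{\ln(1+Q)}.$$

If $\lambda$ is an integer, then $\mu=\lambda$ and this equals $\kappa(Q)$. In general $\mu\ge\lambda$, so by concavity of the logarithm the total is at most $(\mu/\lambda)\kappa(Q)$. Maximizing a quadratic in $1/\lambda$ gives

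$$\frac\mu\lambda=\frac{2k+1}\lambda-\frac{k(k+1)}{\lambda^2}\le\frac{(2k+1)^2}{4k(k+1)}=1+\frac1{4k(k+1)}\le\frac98 .$$

Coding each file separately and applying Theorem III.3 completes the proof. ∎

### B. Proofs of the Corollaries

*Corollary 1.* Let $Q=kBg$. The cyclic allocation above, with $x=0$ and $a=0$, satisfies (5) and has total size $k$. As $g\to0$, equation (7) gives $Q^{(1)}/(Bg)\to1$. So eventually $Q=Q^{(\lambda)}$, where

$$B/\lambda=B(1+Q)/k-Q\to B/k .$$

By (8), $\kappa(Q)\to k$, which proves the first limit. For large $g$, we have $Q\le B^2g-(B-1)<Q^{(1)}$. Then $C^\star(Q)$ is given by the second line of (8), which tends to $1$. ∎

*Corollary 2.* A code for the diamond channel is a coded allocation of one file. At rate $R=\frac12\ln(1+Q)$, a cache of $C$ file sizes corresponds to a link rate $c=CR$. Theorem III.3 requires $2Bc\ge\kappa(Q)\ln(1+Q)$, and the right side is continuous and strictly increasing in $Q$. For $Q\in\mathcal Q$, Theorem IV.1 attains equality. The slack $\epsilon$ in the link rate is absorbed by appending silent channel uses. The stated threshold is (8) at $\lambda=1$. ∎

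*Corollary 3.* With $r=M\ln2/(Wt)$, the function $\kappa-1=\psi(r)/r$ is a multiple of the perspective of $\psi$, so it is convex in the delay $t$. It is also non-decreasing in $r$, because $\psi$ is convex and $\psi(0)=0$.

A file whose delay from the caches exceeds $d^{(0)}$ can be dropped. The remaining delays can then be reassigned in order of popularity, so it suffices to cache the first $K$ files. Theorem III.3 gives $D(C)\le D^\star(C)$, and Theorem IV.1 gives $D^\star(9C/8)\le D(C)$.

Finally, take any feasible point of the program and replace each $Q_f$ by $\min\{Q_f,Q^{(1)}\}$. The result is achievable with capacity $C$ per BS. Each delay grows by a factor of at most $\ln(1+B^2g)/\ln(1+Q^{(1)})$, which proves the last inequality. ∎
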